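# Polynomial-time Algorithms for Convex Discrete Optimization via Simulation with Biased Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an $L^\natural$-convex function $f$ on $\{1,\dots,N\}^d$ when the simulator provides only biased estimates of $f(y)-f(x)$, for decisions with $\|x-y\|_\infty\le 1$. The bias is arbitrary, provided that it is at most a known fraction $a<1$ of the true difference. The existing algorithm for this kind of bias enumerates exponentially many neighbors. We prove that, for every fixed $a<1$, a randomized algorithm solves the problem with a number of arithmetic operations polynomial in $d$ and $N$. Without sampling noise it finds an exact minimizer with high probability, and its operation bound does not depend on the values of $f$. In particular, every submodular function can be minimized exactly in randomized polynomial time from constant-factor approximations of its pairwise differences. With sub-Gaussian noise and a known Lipschitz bound, we obtain the probability of good selection guarantee at polynomial simulation and arithmetic costs. The algorithms use moves that raise some coordinates and lower others. If only one-sided moves of at most $k$ coordinates are estimated, we show that $\exp(\Omega(a\sqrt{d/k}))$ estimates are necessary. The case of one-sided moves of unrestricted size remains open.

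**Keywords:** discrete optimization via simulation, discrete convex functions, submodular minimization, biased gradient estimators

## 1. Introduction

Staffing, inventory and resource allocation problems often have many integer decision variables and an objective that can only be simulated. In many of them the objective is $L^\natural$-convex, possibly after a change of variables. If the simulator is unbiased, this structure gives algorithms whose cost is polynomial in the dimension.

Zhang et al. (2020a, Section 6) considered a simulator that is biased. A run at one decision estimates the change in the objective caused by moving to a neighboring decision. The mean of this estimate may be wrong by a fraction $a<1$ of the true change. Signs are then preserved, and they showed that steepest descent finds a good decision. Each iteration, however, inspects about $2^{d+1}$ neighbors. They suggested, without proof, that a comparison-based method for continuous optimization could reduce this work to a polynomial.

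The difficulty is that the usual certificates of optimality are convex combinations of subgradients in which large terms cancel. A constant relative error destroys the cancellation. Replication does not help, and the objective cannot in general be recovered. For example, the simulator may report the differences of $u(f(x))$, where $u$ is an unknown function with slopes in $[1-a,1+a]$. The function $u\circ f$ need not be convex. Continuous comparison-based methods do not apply directly either, because a value of the convex extension is an average of several objective values, and $u$ can reverse the order of two averages.

We show that polynomial time is nevertheless achievable for every fixed $a<1$, when estimates are available on the full $\ell_\infty$-neighborhood of a decision.

### 1.1. Main Results and Contributions

Throughout the paper,
$$\rho:=\frac{6}{1-a}.$$
Table 1 summarizes the results. None of our algorithms uses an unbiased evaluation of $f$.

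**Table 1.** Arithmetic costs with biased differences. Here $\epsilon$ is the precision, $\delta$ is the failure probability, $L$ is a Lipschitz bound and $C$ is an absolute constant. The batch size $n_0$ is polynomial and is given in (7).

| Available differences | Result | Number of operations |
|---|---|---|
| One-sided moves, with noise | Good selection (Zhang et al. 2020a) | About $2^{d+1}$ per iteration |
| All neighbors, no noise | Exact minimizer (Theorem 4) | $N(\rho d)^{C\rho}\log(2N/\delta)$ |
| All neighbors, with noise | Good selection (Theorem 5) | $n_0Nd^{C}(\rho NL/\epsilon)^{C\rho}\log(2N/\delta)$ |
| One-sided moves of at most $k$ coordinates, no noise, $N=2$ | Lower bound (Theorem 6) | $\exp(\Omega(a\sqrt{d/k}))$ |

For $N=2$, the second row concerns arbitrary real-valued submodular functions. An exact minimizer can be found in randomized polynomial time even if every pairwise difference is reported with an error of 99 percent.

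The main tool is a way to use the subgradient inequality of a function that is never identified. We write the objective as a known function plus a linear combination of known functions with unknown coefficients $\theta$. We then search over polynomial maps from an auxiliary random vector $\xi$ into $\mathbb R^d$. Differentiating $e^{\langle\theta,\xi\rangle}$ multiplies it by the unknown coefficients, so the subgradient inequality becomes a linear inequality on such maps in which $\theta$ does not appear. Integration by parts shows that every candidate map violates this inequality on average. This gives a randomized separation oracle.

The results have three limitations. First, our neighborhood is larger than the one-sided neighborhood of Zhang et al. (2020a). Theorem 6 rules out polynomial algorithms for one-sided moves of $o(d/\log^2 d)$ coordinates, but we do not settle their model in full. Second, our simulation cost is higher than the bound they state for exhaustive search. Third, the exponents are large, and we make no claim of practical efficiency.

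### 1.2. Literature Review

Submodular minimization with exact values is polynomially solvable (Grötschel et al. 1981, Iwata et al. 2001), and Murota (2003) develops the theory for $L^\natural$-convex functions. Ito (2019) and Zhang et al. (2020a,b) give algorithms for unbiased noisy values. El Halabi and Jegelka (2020) prove approximation guarantees for functions that are close to submodular. To our knowledge, no polynomial algorithm was known under a constant relative bias in the differences.

The closest recent work concerns comparison oracles, which reveal only signs. Cohen-Addad et al. (2026) show that a linear function on any family of subsets of an $n$-element set can be minimized with $\tilde O(n^2)$ comparisons, possibly in exponential time. Fox and Woodruff (2026) use an ordering of Iwata and Konno (2026) to minimize symmetric submodular functions with $O(n^3)$ comparisons. Our oracle is stronger than theirs, and our objective need not be linear or symmetric. For continuous smooth convex functions, Saha et al. (2022) treat noisy comparisons with an unknown transfer function.

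We use several known ideas:

- Algorithm 1 combines the Lovász (1983) extension, linearization of products (Sherali and Adams 1990), integration by parts in the manner of Stein (1981), and the perceptron argument (Novikoff 1962).
- Attaching Laplace variables to dyadic intervals comes from private counting (Dwork et al. 2010, Chan et al. 2011).
- Extending a submodular function from a lattice is standard (Schrijver 2003, Section 49.3). Obtaining exact solutions by learning implications between elements follows Iwata et al. (2001) and Dadush et al. (2021).
- Section 4 uses an inexact version of a known descent scheme (Murota 2003, Kolmogorov and Shioura 2009).
- The lower bound uses the hidden-partition technique of Feige et al. (2011).

### 1.3. Notation

Let $[N]=\{1,\dots,N\}$ and $V=[d]$. The indicator vector of $X\subseteq V$ is $e_X$, and $\mathbf 1=e_V$. The operations $\vee$ and $\wedge$ are the componentwise maximum and minimum. The constant $C$ and the constants in $O(\cdot)$ are absolute and may change between statements.

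## 2. Model and Framework

We minimize $f$ over $\mathcal X=[N]^d$, where $N\ge2$, and write $f^*$ for the minimum. An algorithm has the $(\epsilon,\delta)$ *probability of good selection* (PGS) guarantee if its output $x$ satisfies $f(x)\le f^*+\epsilon$ with probability at least $1-\delta$.

### 2.1. Biased Differences

**Assumption 1.** A simulation run at $x\in\mathcal X$ defines a random number $H_x(y)$ for every $y\in\mathcal X$ with $\|y-x\|_\infty\le1$. For a known $a\in[0,1)$,
$$\big|\mathbb E H_x(y)-[f(y)-f(x)]\big|\le a\,|f(y)-f(x)|.\tag{1}$$
Each $H_x(y)-\mathbb EH_x(y)$ is sub-Gaussian with known parameter $\sigma^2$. Different runs are independent, and runs at the same $x$ are identically distributed. Estimates within one run may be arbitrarily dependent.

The means need not be antisymmetric, and they need not be the differences of any function. Zhang et al. (2020a) impose (1) only on the *one-sided* moves $y=x\pm e_X$. We call the case $\sigma=0$ *noiseless*.

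**Example 1.** Suppose that a duel between neighbors $x$ and $y$ returns $\pm1$ with mean $c_{xy}[f(y)-f(x)]$. The factors $c_{xy}$ are unknown and lie in a known interval $[c_1,c_2]$ with $c_1>0$. After multiplying the outcome by $2/(c_1+c_2)$, Assumption 1 holds with $a=(c_2-c_1)/(c_2+c_1)$. The model therefore includes noisy comparisons whose reliability varies between pairs.

### 2.2. Simulation Costs and Arithmetic Costs

The *simulation cost* is the number of runs. A *look-up* reads one number $H_x(y)$ from one completed run. In Example 1, a look-up is one duel. The *arithmetic cost* counts look-ups, arithmetic operations and comparisons on real numbers, and draws from the Laplace distribution.

Our algorithms access the simulator through a table $h$. We call $h$ *$\zeta$-accurate* if, for every available pair, the difference $\Delta=f(y)-f(x)$ satisfies
$$|h(x,y)|\le\zeta\ \Rightarrow\ |\Delta|\le\zeta,\qquad |h(x,y)|>\zeta\ \Rightarrow\ \frac1\rho\le\frac{\Delta}{h(x,y)}\le1.\tag{2}$$

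**Lemma 1.** *Suppose that Assumption 1 holds and $|\hat H_x(y)-\mathbb EH_x(y)|\le2\zeta/\rho$ for all available pairs. Then $h(x,y)=\rho\hat H_x(y)/4$ is $\zeta$-accurate. In the noiseless case, the table $\rho H_x(y)/4$ is $\zeta$-accurate for every $\zeta\ge0$.*

The proof is in EC.1.

### 2.3. Discrete Convex Functions

**Assumption 2.** The function $f$ is $L^\natural$-convex. That is, for all $x,y\in\mathcal X$ and all integers $\beta\ge0$,
$$f(x)+f(y)\ge f((x-\beta\mathbf 1)\vee y)+f(x\wedge(y+\beta\mathbf 1)).\tag{3}$$

This is equivalent to discrete midpoint convexity (Murota 2003, Theorem 7.7). Taking $\beta=0$ shows that $f$ is submodular on each unit cube. The next assumption is needed only when there is noise.

**Assumption 3.** A number $L$ is known such that $|f(x)-f(y)|\le L$ whenever $\|x-y\|_\infty\le1$.

## 3. Algorithms and Costs for a Special Case

In this section $N=2$. We identify decisions with subsets of $V$, so $f$ is a submodular set function and all pairs are available.

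### 3.1. Searching with Unknown Coefficients

Let $B,\kappa\ge1$. Suppose that we can evaluate set functions $\psi_0,\dots,\psi_J$ that vanish at $\emptyset$, and that each $j\ge1$ has an integer weight $\omega_j\in[1,W]$. We require
$$\sum_{j=1}^J|\psi_j(X)|\le\psi_0(X)\le B\quad\text{for all }X\subseteq V,\qquad \sum_{j=1}^J4^{-\omega_j}\le\kappa.\tag{4}$$
The functions $\psi_j$ need not be submodular.

For $z\in\mathbb R^d$, list its positive coordinates as $z_{\pi(1)}\ge\dots\ge z_{\pi(k)}>0$, breaking ties by index. The *chain of $z$* consists of the sets $X_i=\{\pi(1),\dots,\pi(i)\}$ for $1\le i\le k$. Put $X_0=\emptyset$. For a set function $\psi$, let $v(\psi,z)$ have entry $\psi(X_i)-\psi(X_{i-1})$ in position $\pi(i)$ and zeros elsewhere. Define
$$v_0(z)=v(\psi_0,z)-2B\,e_{V\setminus X_k},\qquad v_j(z)=v(\psi_j,z)\quad(j\ge1).$$

Let $\xi\in\mathbb R^J$ have independent coordinates with density $\frac12e^{-|t|}$. The following inequality is the basis of the method.

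**Lemma 2.** *Suppose that (4) holds. For every polynomial map $z:\mathbb R^J\to\mathbb R^d$,*
$$\mathbb E\Big[\langle v_0(z(\xi)),z(\xi)\rangle+\sum_{j=1}^J\langle v_j(z(\xi)),\partial_jz(\xi)\rangle\Big]\ge0.\tag{5}$$

The proof is in EC.2.

To see how the lemma is used, suppose that $q=\psi_0+\sum_j\theta_j\psi_j$ on the chain, where $q$ is submodular and $q(S)<0$. Freeze the vectors $v_j$ in (5), and replace $z(\xi)$ by $e^{\langle\theta,\xi\rangle}e_S$. The integrand becomes
$$e^{\langle\theta,\xi\rangle}\Big\langle v_0+\sum_j\theta_jv_j,\ e_S\Big\rangle,$$
which is negative by the subgradient inequality for $q$. We have thus separated the current map from a fixed target without knowing $\theta$.

To work in finite dimension, let $\deg\alpha=\sum_j\omega_j\alpha_j$ for $\alpha\in\mathbb Z_{\ge0}^J$, and set
$$D=W+\lceil16\kappa+8\ln(4000Bd)\rceil,\qquad\mathcal A=\{\alpha:\deg\alpha\le D\}.$$
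For $w=(w_\alpha)_{\alpha\in\mathcal A}$ with $w_\alpha\in\mathbb R^d$, define
$$m_\alpha(\xi)=\prod_j\frac{\xi_j^{\alpha_j}}{\alpha_j!},\qquad z_w(\xi)=\sum_{\alpha\in\mathcal A}m_\alpha(\xi)\,w_\alpha .$$

**Algorithm 1. Search with unknown coefficients**

*Input:* functions and weights satisfying (4), and a membership test for a family $\mathcal C\subseteq2^V$.

1. Set $w^0=0$, $\Gamma^2=4B^2d(D+1)^24^D|\mathcal A|$ and $T=\lceil2^{11}d|\mathcal A|\Gamma^2\rceil$.
2. For $t=0,\dots,T-1$:
   - Draw an independent copy $\xi^t$ of $\xi$, and compute $z=z_{w^t}(\xi^t)$.
   - If the chain of $z$ contains a set outside $\mathcal C$, return that set.
   - Let $G^t$ be the coefficient vector of the linear function
     $$w\mapsto\langle v_0(z),z_w(\xi^t)\rangle+\sum_j\langle v_j(z),\partial_jz_w(\xi^t)\rangle.$$
   - Set $w^{t+1}=w^t-G^t$.
3. Report that no set was found.

**Theorem 1.** *Let $\lambda=8/7$. Suppose that (4) holds, and that there are a submodular function $q$ and a vector $\theta\in\mathbb R^J$ such that*

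*(i) $q(\emptyset)=0$, $|q|\le B$ and $\min q\le-1$;*

*(ii) $|q(X)-\psi_0(X)-\sum_j\theta_j\psi_j(X)|\le1/(4d)$ for all $X\in\mathcal C$;*

*(iii) $\lambda^{\omega_j}|\theta_j|\le1/2$ for all $j$, and $\sum_j\lambda^{2\omega_j}\theta_j^2\le\kappa$.*

*Then Algorithm 1 returns a set outside $\mathcal C$ with probability at least $1/2$. Under (4) alone, it uses at most $(2Bd)^{C}e^{C(\kappa+W)}$ operations, evaluations and membership tests.*

The proof is in EC.3.

### 3.2. Approximate Minimization

We now put biased differences into the form required by Theorem 1. For later use we work on a nonempty *lattice* $\mathcal L\subseteq2^V$, meaning a family closed under union and intersection. It is given by implications between elements, as in Section 3.3.

Let $\bot$ and $\top$ be its least and greatest members, and let $\bar X$ be the least member containing $X\cap\top$. Write $\operatorname{osc}(\mathcal L)=\max_{\mathcal L}f-\min_{\mathcal L}f$.

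We are given $M\ge\operatorname{osc}(\mathcal L)$, a precision $\epsilon\in(0,M]$, and a $\zeta$-accurate table with $\zeta=\epsilon/(16d)$. Rescale $f,h,M,\zeta$ so that $\epsilon=2$.

**The ladder.** The algorithm keeps a list of members of $\mathcal L$, called *rungs*, starting with $\bot$. A set $X\subseteq V$ is *covered* if $|h(R,\bar X)|\le\zeta$ for some rung $R$. Let $\mathcal C$ be the family of covered sets. Every new rung will be $\bar X$ for an uncovered $X$.

For any two rungs, the entry $h(\text{older},\text{newer})$ therefore exceeds $\zeta$ in absolute value and has the correct sign. Use these entries to sort the rungs as $R_0,\dots,R_m$ by increasing value. Give them positions $t_0=1<t_1<\dots<t_m$, where $t_i-t_{i-1}$ is the absolute value of the entry for $R_{i-1}$ and $R_i$.

For covered $X$, let $g(X)$ be the position of the oldest rung that covers it. For uncovered $X$, let $g(X)=1$. On covered sets, $f(\bar X)$ is within $\zeta$ of an unknown function of $g(X)$ whose slopes lie in $[1/\rho,1]$. We enumerate the coarse shape of this function and treat its fine structure as the vector $\theta$.

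**Cells and guesses.** Set
$$P=\lceil32\rho\rceil,\quad K=\lceil\log_2(2+\rho M)\rceil,\quad W=K+\lceil\log_2(8d)\rceil,\quad\kappa=PK,\quad B=2^K+Md.$$
For $0\le k<K$, divide $[2^k,2^{k+1})$ into $P$ equal half-open *cells*. A *guess* assigns an integer $n_Q\in[32,2P]$ to each cell $Q$. Within each interval $[2^k,2^{k+1})$, the integers of consecutive cells must increase by 0 or 1.

Bisect each cell repeatedly to obtain dyadic intervals of depths $0,\dots,W-1$. These intervals index the unknown coefficients. An interval $I$ of depth $i$ has weight $\omega_I=i+1$.

For nonempty $X$, let $Q$ be the cell containing $g(X)$, with length $|Q|$. For $I$ of depth $i$, define
$$\psi_0(X)=n_Q|Q|+M|\bar X\setminus X|,\qquad\psi_I(X)=4\lambda^{-i}|Q|\cdot\mathbb I\{g(X)\in I\}.\tag{6}$$
All these functions are zero at $\emptyset$.

**Algorithm 2. Approximate minimization on a lattice**

*Input:* $\mathcal L,M,\epsilon,\delta$ and the table $h$.

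1. Start with the rung $\bot$, and set $m_{\max}=1+16\rho dM/\epsilon$.
2. Sort the rungs and compute their positions. If there are more than $m_{\max}$ rungs, or a position reaches $2^K$, return $\bot$.
3. For every guess, run Algorithm 1 independently $\lceil\log_2(m_{\max}/\delta)\rceil$ times with the functions (6).
4. If some run returns a set $X$, add one such $\bar X$ as a rung and go to Step 2. Otherwise return $R_0$.

The early return in Step 2 serves only to bound the cost when the table is inaccurate.

**Theorem 2.** *Let $f$ be submodular on $\mathcal L$, let $M\ge\operatorname{osc}(\mathcal L)$ and $0<\epsilon\le M$, and let $h$ be a fixed $\epsilon/(16d)$-accurate table. With probability at least $1-\delta$, Algorithm 2 returns $X\in\mathcal L$ with $f(X)\le\min_{\mathcal L}f+\epsilon$.*

*For any table, the algorithm reads $h(R,\cdot)$ for at most $1+16\rho dM/\epsilon$ sets $R$. It uses at most $d^C(\rho M/\epsilon)^{C\rho}\log(2/\delta)$ operations and table entries.*

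The proof is in EC.4.

### 3.3. Exact Minimization

Add two symbols $\mathsf s$ and $\mathsf t$, and regard every set as containing $\mathsf s$ and omitting $\mathsf t$. For $i\in V\cup\{\mathsf s\}$ and $j\in V\cup\{\mathsf t\}$, a set *separates* $(i,j)$ if it contains $i$ and omits $j$.

We represent a lattice by a list of pairs that its members may not separate. Emptiness, closures and extreme members can then be computed by graph search. Let $\mathcal L_{ij}$ consist of the members of $\mathcal L$ that separate $(i,j)$. Both $\mathcal L_{ij}$ and $\mathcal L\setminus\mathcal L_{ij}$ have representations of the same kind.

In the noiseless case, at most $2d$ table entries give a number $M(\mathcal L)$ with
$$\operatorname{osc}(\mathcal L)\le M(\mathcal L)\le\rho d\operatorname{osc}(\mathcal L).$$
The construction is in EC.5.

**Algorithm 3. Exact minimization**

*Input:* $\delta$ and the noiseless table.

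1. Set $\mathcal L=2^V$.
2. Compute $M=M(\mathcal L)$. If $M=0$, return any member of $\mathcal L$.
3. On each nonempty $\mathcal L_{ij}$, run Algorithm 2 with precision $M/(2\rho d(d+1)^2)$ and failure probability $\delta/(d+1)^4$. Call the output $Z_{ij}$.
4. Use the signs of the table to find a pair $(i,j)$ with the largest $f(Z_{ij})$.
5. Replace $\mathcal L$ by $\mathcal L\setminus\mathcal L_{ij}$. If the result is empty, return $\emptyset$. Otherwise go to Step 2.

**Theorem 3.** *Let $f:2^V\to\mathbb R$ be submodular, and suppose that Assumption 1 holds with $\sigma=0$. Algorithm 3 returns an exact minimizer with probability at least $1-\delta$. Its arithmetic cost is at most $(\rho d)^{C\rho}\log(2/\delta)$.*

The proof is in EC.5.

## 4. Algorithms and Costs for the General Case

For general $N$, it suffices to solve $N-1$ problems on unit cubes. Any two points of a unit cube are neighbors, so Assumption 1 supplies all the required differences.

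**Algorithm 4. Upward descent**

1. Set $x^0=\mathbf 1$.
2. For $k=0,\dots,N-2$, minimize $X\mapsto f(x^k+e_X)$, exactly or approximately. Set $x^{k+1}=x^k+e_X$ for the set $X$ found.
3. Return $x^{N-1}$.

**Lemma 3.** *Suppose that Assumption 2 holds and each minimization in Algorithm 4 has error at most $\epsilon'\ge0$. Then $f(x^{N-1})\le f^*+2(N-1)\epsilon'$.*

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold with $\sigma=0$. Run Algorithm 4, using Algorithm 3 with failure probability $\delta/N$ at each step. The output is an exact minimizer with probability at least $1-\delta$. The simulation and arithmetic costs are at most*
$$N(\rho d)^{C\rho}\log(2N/\delta).$$

When there is noise, we use the batch size
$$n_0=\max\left\{1,\left\lceil\frac{512\,\sigma^2\rho^2d^2N^2}{\epsilon^2}\ln\frac{4(3N)^d}{\delta}\right\rceil\right\}.\tag{7}$$
The first time an entry $h(x,\cdot)$ is needed, we make $n_0$ runs at $x$. We define $h(x,y)$ as $\rho/4$ times the average of $H_x(y)$ over these runs.

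**Theorem 5.** *Suppose that Assumptions 1–3 hold and $0<\epsilon\le NL$. Run Algorithm 4, using Algorithm 2 at each step with $M=L$, precision $\epsilon/(2N)$ and failure probability $\delta/(2N)$. The output satisfies the $(\epsilon,\delta)$-PGS guarantee. Almost surely, the simulation cost is at most*
$$n_0N\left(1+\frac{32\rho dNL}{\epsilon}\right),$$
*and the arithmetic cost is at most*
$$n_0Nd^C\left(\frac{\rho NL}{\epsilon}\right)^{C\rho}\log\frac{2N}{\delta}.$$

Lemma 3 and Theorems 4 and 5 are proved in EC.6.

In Theorem 5, the exponent of $d$ does not depend on the bias, and the simulation cost is also polynomial in $1/(1-a)$. If the best decision is known to lead all others by at least $c$, then the choice $\epsilon=c/2$ selects it with probability at least $1-\delta$.

## 5. Lower Bound on the Arithmetic Cost

There are two natural ways to try to speed up steepest descent. One is to search the neighborhood of the current decision more cleverly. The other is to use only one-sided moves with few coordinates. The next theorem shows that even their combination fails.

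Let $N=2$. Call a pair $(X,Y)$ *$k$-restricted* if $X=\emptyset$, or if one of the sets contains the other and $|X\triangle Y|\le k$.

**Theorem 6.** *Let $d$ be even, $a\in(0,1)$ and $k\ge1$, and suppose that $\Lambda:=\frac a{32}\sqrt{d/k}\ge1$. Consider a randomized algorithm that looks up $H_X(Y)$ only for $k$-restricted pairs. Suppose that it has the $(1,1/2)$-PGS guarantee on every instance satisfying Assumptions 1–3 with $N=2$, $\sigma=0$ and $L=d$. Then its worst-case number of look-ups is at least $(e^\Lambda-4)/12$.*

The proof is in EC.7.

For fixed $a>0$, the bound is superpolynomial whenever $k=o(d/\log^2d)$. On the hard instances, it is already difficult to find any decision better than $\emptyset$.

## 6. Conclusion

When differences can be estimated on the full neighborhood, a constant relative bias below one does not prevent polynomial-time minimization of discrete convex functions. The algorithm never needs to identify the bias. Without sampling noise, it finds an exact solution. Two questions are left open here: whether one-sided moves of unrestricted size suffice, and whether the arithmetic cost can also be polynomial in $1/(1-a)$.

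# Supplementary Material: Proofs

## EC.1. Proof of Lemma 1

Fix a pair, and write $\mu=\mathbb EH_x(y)$ and $\hat H=\hat H_x(y)$.

If $|h|\le\zeta$, then $|\mu|\le4\zeta/\rho+2\zeta/\rho=(1-a)\zeta$. By (1), $|\mu|\ge(1-a)|\Delta|$, so $|\Delta|\le\zeta$.

If $|h|>\zeta$, then $|\hat H|>4\zeta/\rho$, so $\mu/\hat H\in[1/2,3/2]$. By (1), $\Delta/\mu\in[1/2,1/(1-a)]$. Hence $\Delta/\hat H\in[1/4,\rho/4]$, which gives $\Delta/h\in[1/\rho,1]$. ∎

## EC.2. Proof of Lemma 2

For a set function with $\psi(\emptyset)=0$, let
$$\hat\psi(z)=\int_0^\infty\psi(\{i:z_i>t\})\,dt.$$
This function is Lipschitz, and summation by parts gives $\hat\psi(z)=\langle v(\psi,z),z\rangle$. The extra term in $v_0(z)$ is supported where $z\le0$. Together with (4), this gives
$$\langle v_0(z),z\rangle\ge\hat\psi_0(z)\ge\sum_{j\ge1}|\hat\psi_j(z)|.\tag{8}$$

Each of the polynomials $z_i(\xi)$ and $z_i(\xi)-z_{i'}(\xi)$ either vanishes identically or vanishes only on a null set. For almost every $\xi$, the chain of $z(\xi)$ is therefore constant on a neighborhood of $\xi$. At such a point,
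$$\partial_j\big[\hat\psi_j(z(\xi))\big]=\langle v_j(z(\xi)),\partial_jz(\xi)\rangle .$$

The function $\hat\psi_j(z(\cdot))$ is locally Lipschitz, and it and its derivatives grow at most polynomially. Integration by parts against the Laplace density yields
$$\mathbb E\langle v_j(z(\xi)),\partial_jz(\xi)\rangle=\mathbb E\big[\operatorname{sign}(\xi_j)\,\hat\psi_j(z(\xi))\big]\ge-\mathbb E|\hat\psi_j(z(\xi))|.$$
Sum over $j$ and apply (8). ∎

## EC.3. Proof of Theorem 1

For the analysis, let the iteration continue for all $T$ steps even if it meets a set outside $\mathcal C$. This is well defined, because the $\psi_j$ are defined on all sets. We use the inequality $(1-u)^{-1}\le e^{2u}$ for $0\le u\le1/2$.

**Step 1: the dimension.** By (4),
$$|\mathcal A|\le4^D\sum_{\alpha\in\mathbb Z_{\ge 0}^J}4^{-\deg\alpha}=4^D\prod_j(1-4^{-\omega_j})^{-1}\le4^De^{2\kappa}.$$
Also $J\le|\mathcal A|$, since $D\ge W$. Each iteration takes time polynomial in $d$ and $|\mathcal A|$. The cost bound follows from the definitions of $D$ and $T$.

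**Step 2: the iterates grow slowly.** Condition (4) implies
$$\|v_j\|_2\le2B\sqrt d\quad(j\ge0),\qquad\sum_{j\ge0}\|v_j\|_1\le4Bd.$$
The block of $G^t$ indexed by $\alpha$ is
$$m_\alpha(\xi^t)v_0+\sum_{j:\alpha_j>0}(\partial_jm_\alpha)(\xi^t)\,v_j.$$
It has at most $D+1$ terms, and each $\partial_jm_\alpha$ in it equals $m_{\alpha'}$ for some $\alpha'\in\mathcal A$. Since $\mathbb E\xi_j^{2r}=(2r)!$,
$$\mathbb E\,m_\alpha(\xi)^2=\prod_j\binom{2\alpha_j}{\alpha_j}\le4^D.$$
It follows that $\mathbb E\|G^t\|^2\le\Gamma^2$. Lemma 2 gives $\mathbb E[\langle G^t,w^t\rangle\mid w^t]\ge0$. Expanding $\|w^t-G^t\|^2$ and summing, we obtain
$$\mathbb E\|w^T\|^2\le T\Gamma^2.\tag{9}$$

**Step 3: truncating the exponential.** Let $c_r(\xi)=\sum_{\deg\alpha=r}\theta^\alpha m_\alpha(\xi)$. This is the coefficient of $u^r$ in the entire function
$$u\mapsto\exp\Big(\sum_ju^{\omega_j}\theta_j\xi_j\Big).$$
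In particular, $\sum_rc_r(\xi)=e^{\langle\theta,\xi\rangle}$.

Apply Cauchy's formula on the circle $|u|=\lambda$, and use $\mathbb Ee^{b\xi_j}=(1-b^2)^{-1}$ for real $b$ with $|b|<1$. By (iii),
$$\mathbb E|c_r(\xi)|\le\lambda^{-r}\max_{|u|=\lambda}\prod_j\mathbb E\,e^{\operatorname{Re}(u^{\omega_j})\theta_j\xi_j}\le\lambda^{-r}\prod_j(1-\lambda^{2\omega_j}\theta_j^2)^{-1}\le\lambda^{-r}e^{2\kappa}.$$
Define $E(\xi)=4Bd\sum_{r>D-W}|c_r(\xi)|$. Since $\ln\lambda\ge1/8$, the choice of $D$ gives
$$\mathbb E\,E(\xi)\le28Bd\,e^{2\kappa}\lambda^{-(D-W)}\le\frac1{128}.\tag{10}$$

**Step 4: progress toward a fixed target.** Choose $S$ with $q(S)\le-1$, and put $w^*_\alpha=\theta^\alpha e_S$. Since $|\theta_j|\le1$, we have $\|w^*\|^2\le d|\mathcal A|$. Moreover,
$$z_{w^*}=e_S\sum_{r\le D}c_r,\qquad\partial_jz_{w^*}=\theta_je_S\sum_{r\le D-\omega_j}c_r.$$
Consequently,
$$\langle G^t,w^*\rangle\le e^{\langle\theta,\xi^t\rangle}\Big\langle v_0+\sum_j\theta_jv_j,\ e_S\Big\rangle+E(\xi^t).\tag{11}$$

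Suppose that the chain $X_1,\dots,X_k$ at step $t$ lies in $\mathcal C$. For $\pi(i)\in S$, submodularity gives
$$q(X_i)-q(X_{i-1})\le q(S\cap X_i)-q(S\cap X_{i-1}).$$
Summing shows that $\langle v(q,z),e_S\rangle\le q(S\cap X_k)$. By (ii), each coordinate of $v(\psi_0+\sum_j\theta_j\psi_j,z)$ is within $1/(2d)$ of the corresponding coordinate of $v(q,z)$. Using $|q|\le B$, we get
$$\Big\langle v_0+\sum_j\theta_jv_j,\ e_S\Big\rangle\le q(S\cap X_k)-2B|S\setminus X_k|+\frac12\le q(S)+\frac12\le-\frac12.$$

If the algorithm finds no set outside $\mathcal C$, this holds at every step. In that event, (11) gives
$$\langle w^T,w^*\rangle\ge\frac12\sum_{t<T}e^{\langle\theta,\xi^t\rangle}-\sum_{t<T}E(\xi^t).\tag{12}$$

**Step 5: conclusion.** Each of the following events has probability at least $7/8$.

- At least $T/4$ indices satisfy $\langle\theta,\xi^t\rangle\ge0$. By symmetry and Hoeffding's inequality, this fails with probability at most $e^{-T/8}$.
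- The sum $\sum_tE(\xi^t)$ is at most $T/16$. This follows from (10) and Markov's inequality.
- The norm $\|w^T\|$ is less than $T/(16\sqrt{d|\mathcal A|})$. This follows from (9), Markov's inequality and the choice of $T$.

When all three occur, the right side of (12) is at least $T/16$ and the left side is less than $T/16$. The algorithm therefore finds a set outside $\mathcal C$ with probability at least $5/8$. ∎

## EC.4. Proof of Theorem 2

We use the units $\epsilon=2$ and $\zeta=1/(8d)$.

By (2), the values of two rungs differ by more than $\zeta/\rho$. There are thus at most $1+\rho M/\zeta=m_{\max}$ rungs. Also,
$$\frac{t_i-t_{i-1}}\rho\le f(R_i)-f(R_{i-1})\le t_i-t_{i-1},\tag{13}$$
so $t_m\le1+\rho M<2^K$. Hence the early return in Step 2 does not occur.

Fix a ladder with $f(R_0)>\min_{\mathcal L}f+2$. We verify the hypotheses of Theorem 1 for one guess.

**Step 1: condition (4).** This holds for every guess. For nonempty $X$, the point $g(X)$ lies in one interval of each depth, so
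$$\sum_I|\psi_I(X)|\le4|Q|\sum_{i\ge0}(7/8)^i=32|Q|\le\psi_0(X)\le2^K+Md.$$
Each of the $PK$ cells contributes at most $\sum_i2^i4^{-i-1}=1/2$ to $\sum_I4^{-\omega_I}$.

**Step 2: the submodular function.** The function $r(Z)=f(Z)+M|Z|$ is nondecreasing and submodular on $\mathcal L$. We have $\overline{X\cup Y}=\bar X\cup\bar Y$ and $\overline{X\cap Y}\subseteq\bar X\cap\bar Y$. Hence $X\mapsto r(\bar X)$ is submodular on $2^V$.

Subtracting the modular function $M|X\cap\top|$ and a constant shows that
$$q_0(X)=f(\bar X)-f(R_0)+1+M|\bar X\setminus X|$$
is submodular. Since $\bot$ is a rung, $q_0(\emptyset)\ge1$. Let $q$ agree with $q_0$ on nonempty sets, and put $q(\emptyset)=0$. Lowering the value at $\emptyset$ preserves submodularity, and $|q|\le1+M+Md\le B$.

A minimizer $S$ of $f$ on $\mathcal L$ differs from $\bot$, so it is nonempty. Thus $q(S)=f(S)-f(R_0)+1<-1$. This proves (i).

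**Step 3: the correct guess.** Let $\phi$ interpolate the values $\phi(t_i)=f(R_i)-f(R_0)+1$ linearly, with slope 1 beyond $t_m$. By (13), all its slopes lie in $[1/\rho,1]$. Since $\phi(1)=1$, we have $t/\rho\le\phi(t)\le t$ for $t\ge1$.

Write $l_I$ for the left endpoint of an interval $I$, and define
$$n_Q=\lfloor\phi(l_Q)/|Q|\rfloor .$$
Because $P|Q|\le l_Q<2P|Q|$, these integers lie in $[32,2P]$. Between consecutive cells of equal length they increase by 0 or 1. They therefore form a guess.

**Step 4: the coefficients.** For a cell $Q$, let $b_Q=\phi(l_Q)-n_Q|Q|$. For a deeper interval $I$ with parent $I'$, let $b_I=\phi(l_I)-\phi(l_{I'})$. In both cases $0\le b_I\le|I|$. For $I\subseteq Q$ of depth $i$, put
$$\theta_I=\frac{b_I}{4\lambda^{-i}|Q|}.$$
Since $|I|=2^{-i}|Q|$,
$$\lambda^{\omega_I}|\theta_I|\le\frac27\Big(\frac{32}{49}\Big)^i.$$
The contribution of one cell to $\sum_I\lambda^{2\omega_I}\theta_I^2$ is therefore at most
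$$\frac4{49}\sum_{i\ge0}\Big(\frac{2048}{2401}\Big)^i=\frac{196}{353}<1.$$
This proves (iii).

Now let $X$ be nonempty and covered, and let $I$ be the deepest interval containing $g(X)$. The coefficients telescope to give
$$\psi_0(X)+\sum_{I'}\theta_{I'}\psi_{I'}(X)=\phi(l_I)+M|\bar X\setminus X|.$$
By (2), $q(X)$ is within $\zeta$ of $\phi(g(X))+M|\bar X\setminus X|$. Also,
$$|\phi(g(X))-\phi(l_I)|\le|I|\le2^{K-W}\le\frac1{8d}.$$
The total error is at most $1/(4d)$, which proves (ii).

**Step 5: probability and cost.** By Theorem 1, the probability that all runs with the correct guess fail on this ladder is at most $\delta/m_{\max}$. At most $m_{\max}$ ladders occur, and each uses fresh randomness. The total failure probability is therefore at most $\delta$.

The number of guesses is at most $(2P\cdot2^{P-1})^K\le4^\kappa$. Both $W$ and $\log B$ are $O(K+\log d)$. Evaluating $g$ or testing coverage takes at most $m_{\max}$ table entries, all based at rungs. By Theorem 1, the total cost is at most $d^{O(1)}e^{O(\kappa)}\log(2/\delta)$. Finally, $\kappa=O(\rho\log(\rho M/\epsilon))$ in the original units. These cost bounds use only (4) and the checks in Step 2 of the algorithm, so they hold for any table. ∎

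## EC.5. Proof of Theorem 3

**Estimating the oscillation.** Call two elements of $\top\setminus\bot$ equivalent if they belong to the same members of $\mathcal L$. By the representation of a finite distributive lattice as the ideals of a poset, two nested members are connected by a sequence of members that adds one equivalence class at a time.

Fix a class $U$. The members $X$ with $X\cap U=\emptyset$ and $X\cup U\in\mathcal L$ have a least element $A_U=\bar U\setminus U$. They also have a greatest element $B_U$, the largest member disjoint from $U$. Submodularity gives
$$f(B_U\cup U)-f(B_U)\le f(X\cup U)-f(X)\le f(A_U\cup U)-f(A_U).$$
Let $\mu$ be the largest absolute value of the two outer differences over all classes, with $\mu=0$ if there are no classes. Any two members are connected through their intersection by at most $d$ class steps. Hence $\mu\le\operatorname{osc}(\mathcal L)\le d\mu$.

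Let $\hat\mu$ be the largest absolute value of the corresponding table entries. By Lemma 1, $\mu\le\hat\mu\le\rho\mu$. Thus $M(\mathcal L)=d\hat\mu$ has the property stated in Section 3.3.

**Correctness.** Each round makes one nonempty family $\mathcal L_{ij}$ permanently empty. There are therefore at most $(d+1)^2$ rounds and $(d+1)^4$ calls to Algorithm 2. With probability at least $1-\delta$, all calls succeed. Assume that they do.

We show by induction that $\mathcal L$ contains every minimizer. Consider a round with $M>0$, and write $\epsilon=M/(2\rho d(d+1)^2)$. Suppose that the removed family contains a minimizer. Its output $Z_{ij}$ then has value at most $f^*+\epsilon$. Since this is the worst output of the round, all outputs have value at most $f^*+\epsilon$.

The function $F=f-f^*$ is nonnegative and submodular. Hence $F(X\cup Y)$ and $F(X\cap Y)$ are both at most $F(X)+F(Y)$. Every $X\in\mathcal L$ satisfies
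$$X=\bigcup_{i\in X\cup\{\mathsf s\}}\ \bigcap_{j\in(V\setminus X)\cup\{\mathsf t\}}Z_{ij}.$$
All the sets on the right exist, because $X$ itself separates these pairs. It follows that $F(X)\le(d+1)^2\epsilon$ for every $X\in\mathcal L$. Therefore
$$\operatorname{osc}(\mathcal L)\le\frac M{2\rho d}\le\frac12\operatorname{osc}(\mathcal L),$$
which contradicts $M>0$.

No minimizer is ever removed. The algorithm thus stops with $M=0$, when $f$ is constant on $\mathcal L$ and equal to $f^*$. In every call $M/\epsilon=2\rho d(d+1)^2$, so Theorem 2 gives the cost bound. ∎

## EC.6. Proofs for Section 4

**Proof of Lemma 3.** We have $x^k\le(k+1)\mathbf 1$, so all cubes used by the algorithm lie in $\mathcal X$. We prove by induction that
$$f(z)\ge f(x^k)-k\epsilon'\quad\text{if}\quad\mathbf 1\le z\le x^k\ \text{ or }\ x^k\le z\le(k+1)\mathbf 1.\tag{14}$$
The case $k=0$ is immediate. For the induction step there are two cases.

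If $\mathbf 1\le z\le x^{k+1}$, then (3) with $\beta=0$ gives
$$f(z)+f(x^k)\ge f(z\wedge x^k)+f(z\vee x^k).$$
If $x^{k+1}\le z\le(k+2)\mathbf 1$, then (3) with $\beta=1$ gives
$$f(z)+f(x^k)\ge f((z-\mathbf 1)\vee x^k)+f(z\wedge(x^k+\mathbf 1)).$$

In both displays, the first point on the right is covered by (14). The second lies in $x^k+\{0,1\}^d$, so its value is at least $f(x^{k+1})-\epsilon'$. Thus $f(z)\ge f(x^{k+1})-(k+1)\epsilon'$, which completes the induction.

Let $x=x^{N-1}$, and let $z$ be a minimizer. By submodularity and (14),
$$f^*+f(x)\ge f(z\vee x)+f(z\wedge x)\ge2f(x)-2(N-1)\epsilon'.$$
Rearranging proves the lemma. ∎

**Proof of Theorem 4.** By Theorem 3, all $N-1$ steps are exact with probability at least $1-\delta$. Apply Lemma 3 with $\epsilon'=0$ and add the costs. Each look-up needs at most one simulation run. ∎

**Proof of Theorem 5.** For the analysis, generate the batches at all $x\in\mathcal X$ in advance, independently of the Laplace variables. This defines a fixed table, of which the algorithm reads only a part.

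Put $\zeta=\epsilon/(32dN)$ and $\nu=2\zeta/\rho$. There are at most $(3N)^d$ available pairs. For $\sigma>0$, a batch average differs from its mean by more than $\nu$ with probability at most $2\exp(-n_0\nu^2/(2\sigma^2))$. By (7), a union bound and Lemma 1, the table is $\zeta$-accurate with probability at least $1-\delta/2$. For $\sigma=0$ it is always accurate.

Condition on an accurate table. Each cube has oscillation at most $L$. By Theorem 2, all steps have error at most $\epsilon/(2N)$ with conditional probability at least $1-\delta/2$. Lemma 3 now gives the PGS guarantee.

Each step uses at most $1+32\rho dNL/\epsilon$ base points, and each base point costs $n_0$ runs. Each table entry costs $O(n_0)$ operations. The two cost bounds follow from Theorem 2. ∎

## EC.7. Proof of Theorem 6

Set
$$\eta=\Big(\frac{a^2}{kd}\Big)^{1/4},\qquad\tau=\frac{\eta d}4,\qquad\tau'=\frac a{4\eta}.$$
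Then $\tau^2/(2d)=\tau'^2/(2k)=\Lambda$. Since $\Lambda\ge1$, we have $d\ge1024$, $\eta\le a/5$ and $\tau\ge45$.

**Step 1: the objective.** Let $b(t)=\min\{t,\ d-t+1/2\}$. This function is concave, and its values at distinct integers of $[0,d]$ differ by at least $1/2$.

For $p,r\in[0,d/2]$, let $A(p,r)$ be the median of $2p-\tau$, $p+r$ and $2p+\tau$. Define
$$G(p,r)=\tfrac12b(A(p,r))+\tfrac12b(A(r,p)).$$
If $|p-r|\le\tau$, then $G(p,r)=b(p+r)$. Otherwise $A(p,r)=2p\mp\tau$ and $A(r,p)=2r\pm\tau$.

For fixed $r$, the function $G(\cdot,r)$ is therefore continuous and piecewise linear, with derivative $b'(A(p,r))$ almost everywhere. This derivative is nonincreasing in both $p$ and $r$, because $A$ is nondecreasing in both. By symmetry, the same holds for the derivative in $r$.

For $S\subseteq V$ with $|S|=d/2$, put
$$\chi(X)=|X\cap S|-|X\setminus S|,\qquad f_S(X)=G(|X\cap S|,|X\setminus S|)-\eta\chi(X).$$
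The first term of $f_S$ has decreasing marginal values and the second is modular, so $f_S$ is submodular. Since $0\le A\le d$, the oscillation of $f_S$ is at most $d/2+1/4+\eta d\le d$. Moreover,
$$f_S(S)=\tfrac12b(d-\tau)+\tfrac12b(\tau)-2\tau\le\tfrac14-\tau<-1.$$

Every set satisfies $|\chi(X)|\le\min\{|X|,d-|X|\}\le b(|X|)$. Hence
$$|\chi(X)|\le\tau\quad\Longrightarrow\quad f_S(X)=b(|X|)-\eta\chi(X)\ge0.\tag{15}$$

**Step 2: the estimator.** Let $u(X,Y)=b(|Y|)-b(|X|)$. Define $H_X(Y)=u(X,Y)$ whenever this value satisfies (1) for $f_S$. Otherwise let $H_X(Y)$ be the true difference. Assumption 1 then holds with $\sigma=0$.

Call a $k$-restricted pair *quiet* if $|\chi(X)|\le\tau$, $|\chi(Y)|\le\tau$, and either $X=\emptyset$ or $|\chi(X\triangle Y)|\le\tau'$. For a quiet pair with $X\ne Y$, the true difference $\Delta$ satisfies
$$|\Delta-u|=\eta|\chi(Y)-\chi(X)|\le\frac a2|u|.$$
Indeed, if $X=\emptyset$, this follows from $|\chi(Y)|\le b(|Y|)=u$. Otherwise the sets are nested, so $|u|\ge1/2$ and the middle expression is at most $\eta\tau'=a/4$.

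It follows that $|\Delta|\ge|u|/2$, and hence $|\Delta-u|\le a|\Delta|$. On quiet pairs the estimator therefore returns $u(X,Y)$, which does not depend on $S$.

**Step 3: indistinguishability.** Choose $S$ uniformly. Hoeffding's (1963) inequality for sampling without replacement gives
$$\mathbb P(|\chi(X)|>t)\le2e^{-t^2/(2|X|)}$$
for each fixed nonempty $X$. A fixed $k$-restricted pair thus fails to be quiet with probability at most $6e^{-\Lambda}$.

Suppose that the algorithm makes at most $n$ look-ups. Fix its internal randomness, and run it with the answers $u(X,Y)$, stopping after at most $n$ look-ups. Its queries and output are then independent of $S$.

Except with probability $(6n+2)e^{-\Lambda}$, all these queries are quiet and the output $X$ satisfies $|\chi(X)|\le\tau$. In that event the actual execution is identical. By (15), its output has a nonnegative value, while the minimum is below $-1$.

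The success probability, averaged over $S$, is therefore at most $(6n+2)e^{-\Lambda}$. The PGS guarantee requires this to be at least $1/2$, so $n\ge(e^\Lambda-4)/12$. ∎
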